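\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\onecolumn

\begin{document}

\title{On the Length of Locally Repairable Codes \\
Attaining the Generalized Singleton-like Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hao, Xia, Chen and Fu proved that the $i$-th \emph{generalized Hamming weight}
(GHW) of a linear $(n,k,r)$ \emph{locally repairable code} (LRC) obeys
$d_i\le n-k-\lceil (k-i+1)/r\rceil+i+1$. Call the code \emph{$i$-optimal} if
equality holds. We ask how long a $q$-ary $i$-optimal LRC with $d_i=D$ can be.
The length is bounded independently of $q$ unless
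$D=h+i+\lceil (h+i)/r\rceil$ for an integer $h\ge0$, which plays the role of
the number of global parities. Let $D$ have this form. For $q>r$, we prove that
the length is unbounded if and only if $D\le\tau$, where
$\tau=\lceil(1+\sqrt i)^2\rceil$ for $i\le r^2$ and
$\tau=i+r+1+\lceil i/r\rceil$ for $i\ge r^2$. For fixed $i$, $r$ and $D>\tau$,
the largest length is $O(q^{i+3\sqrt i-1})$ as $q\to\infty$, and it is
$\Omega(q^i)$ if $D\le 2r+2$. We determine its exact order in four ranges of
parameters. One is the first value past the threshold, $D=\tau+1$. Another is
$r<h\le i/44$ with $i\ge 8r^2$, where the order is $q^r$.
\end{abstract}

\section{Introduction}
Locality lets a storage system rebuild a lost symbol from a few others. A
linear $[n,k]$ code over $\F_q$ is an $(n,k,r)$ LRC if each coordinate lies in
the support of a dual codeword of weight at most $r+1$. Gopalan \emph{et al.}
\cite{Gopalan} showed that its minimum distance is at most
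$n-k-\lceil k/r\rceil+2$. The possible lengths of codes attaining this bound
change abruptly with the distance $d$. For $d=3,4$ there are arbitrarily long
such codes over a fixed field, as shown by Luo, Xing and Yuan \cite{LXY}.
Guruswami, Xing and Yuan \cite{GXY} proved that for fixed $d\ge5$ the length is
at most polynomial in $q$, and that the largest length is $\Theta(q^2)$ for
$d=5$, $r\ge4$. Sharper and more general bounds appear in
\cite{XY,LWXY,Recent}.

The $i$-th GHW $d_i$ of a linear code is the least support size of an
$i$-dimensional subcode \cite{Wei}. Thus $d_i\ge D$ means that any $D-1$
erasures leave fewer than $i$ dimensions of the data undetermined. Hao, Xia,
Chen and Fu \cite{HXCF} obtained the generalized Singleton-like bound
\begin{equation}\label{eq:gsb}
 d_i\le n-k-\left\lceil\frac{k-i+1}{r}\right\rceil+i+1,\qquad 1\le i\le k,
\end{equation}
and showed that, when $r\mid k$, equality at $i=1$ forces equality at every $i$.
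Munuera, Ten\'orio and Torres \cite{MTT} also derived (\ref{eq:gsb}). They
studied the first index at which equality holds, and observed that equality can
fail again at later indices. Gruica, Jany and Ravagnani \cite{GJR} used GHWs to
restrict the parameters of codes with equality at $i=1$. The length bounds in
all these works concern $i=1$. To our knowledge, it has not been asked how long
a code can be if equality is required only at a higher weight.

This paper takes up that question. An LRC is called \emph{$i$-optimal} if
$k\ge i$ and (\ref{eq:gsb}) is an equality at the index $i$. Let
$L_q=L_q(i,r,D)$ be the supremum of the lengths of $q$-ary $i$-optimal LRCs with
locality $r$ and $d_i=D$, with $L_q=0$ if there are none. We assume neither
that $r+1$ divides $n$ nor that repair sets are disjoint. Put
\begin{equation}\label{eq:th}
 t=\left\lceil \frac{D}{r+1}\right\rceil,\qquad h=D-i-t,
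\end{equation}
and call $D$ \emph{admissible} if $h\ge0$ and $D\not\equiv1\pmod{r+1}$.
Equivalently,
\begin{equation}\label{eq:adm}
 D=h+i+t,\qquad h\ge 0,\qquad (t-1)r<h+i\le tr .
\end{equation}
For all other $D$, the length is bounded independently of $q$
(Lemma~\ref{lem:converse}). Our first main result is that, for admissible $D$
and $q>r$,
\begin{equation}\label{eq:tau}
 L_q=\infty\iff D\le\tau,\qquad\text{where}\quad
 \tau=\tau(i,r)=
 \begin{cases}
 \lceil(1+\sqrt i)^2\rceil, & i\le r^2,\\
 i+r+1+\lceil i/r\rceil, & i\ge r^2.
 \end{cases}
\end{equation}
The known change between distances $4$ and $5$ is the case $i=1$.

Next let $D>\tau$ be admissible. Throughout, asymptotic notation refers to
$q\to\infty$ through all prime powers, with $i,r,D$ fixed. We prove that
$L_q=O(q^{i+3\sqrt i-1})$, and that $L_q=\Omega(q^i)$ if $D\le2r+2$. We also
give upper and lower bounds whose exponents differ by a factor less than
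$1+2h/i$. Finally, we determine the exact order of $L_q$ when one of the
following holds:
\begin{enumerate}
\item $D=\tau+1$;
\item $i=ab$ and $D=(a+1)(b+1)+1$ for integers $1\le a\le b\le r$;
\item $h\le r$ and $i\ge r(r-1)/2$;
\item $r<h\le i/44$ and $i\ge8r^2$.
\end{enumerate}
In the first three cases $L_q=\Theta(q^e)$, where
\begin{equation}\label{eq:e}
 e=\min\{w(h-w):\ 1\le w\le r,\ i+w+1+\lceil i/w\rceil<D\}.
\end{equation}
In the fourth, $L_q=\Theta(q^r)$. The first case extends the $\Theta(q^2)$
theorem of \cite{GXY} to every GHW. We claim nothing new for $i=1$.

Section~\ref{sec:matrix} translates the problem into one about points of
$\F_q^h$. Section~\ref{sec:upper} proves the upper bounds.
Section~\ref{sec:length} contains the threshold, a general lower bound and
cases 1)--3). Section~\ref{sec:large} treats case 4), and
Section~\ref{sec:conclusion} records what remains undetermined.

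\section{Parity-Check Matrices of $i$-Optimal LRCs}\label{sec:matrix}
This section reduces the problem to codes with disjoint repair sets and
describes the configurations that destroy $i$-optimality. Let $t,h$ be given by
(\ref{eq:th}).

When $h\ge 0$, a \emph{group} is a list of $r+1$ points of $\F_q^h$, with
repetitions allowed. A family $\cP$ of $\ell$ groups
$(p_{j,0},\dots,p_{j,r})$, $1\le j\le\ell$, defines the LRC
\[
 \cC(\cP)=\Big\{x\in\F_q^{\ell(r+1)}:\ \sum_{s}x_{j,s}=0\ \text{ for all } j,
 \quad \sum_{j,s}x_{j,s}\,p_{j,s}=0\Big\}.
\]
Call $\cP$ \emph{good} if no $i$-dimensional subcode of $\cC(\cP)$ has support
of size less than $D$.

For a set $S$ of coordinates, let $\gamma(S)$ be the number of groups that it
meets, and let $\delta(S)=|S|-\gamma(S)$. In each of these groups, subtract the
first point selected by $S$ from the other selected points. This gives
$\delta(S)$ vectors, the \emph{differences} of $S$. Let $V(S)$ be their span.
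The words supported in $S$ that satisfy the local checks form a space of
dimension $\delta(S)$, and $x\mapsto\sum x_{j,s}p_{j,s}$ maps this space onto
$V(S)$. Hence
\begin{equation}\label{eq:dim}
 \dim\{x\in\cC(\cP):\ {\rm supp}(x)\subseteq S\}=\delta(S)-\dim V(S).
\end{equation}

The first lemma adapts the counting argument of \cite[Lemma 3.1]{GXY}; see also
\cite{LWXY}.

\begin{Lemma}\label{lem:reduce}
If there is a $q$-ary $i$-optimal $(n,k,r)$ LRC with $d_i=D$, then $h\ge0$, and
there is a good family of $\ell$ groups with $n\le(r+1)(\ell+2rD)$.
\end{Lemma}
\begin{proof}
Choose dual codewords of weight at most $r+1$, each covering a coordinate
missed by the earlier ones, until their supports $R_1,\dots,R_m$ cover all
coordinates. These codewords are independent. Complete them to a parity-check
matrix with $g=n-k-m$ further rows, and put $\epsilon=m(r+1)-n\ge0$. Equality
in (\ref{eq:gsb}) reads $D=n-(k-i)-\lfloor(k-i)/r\rfloor$, so
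$k-i\ge r(n-D)/(r+1)$. Therefore
\[
 g+i=n-(k-i)-m\le\frac{rD-\epsilon}{r+1}.
\]
It follows that $\epsilon\le rD$ and $g\le\lfloor rD/(r+1)\rfloor-i=h$.

If the coordinate $y$ lies in $m_y$ of the sets $R_j$, then
$\epsilon=\sum_j(r+1-|R_j|)+\sum_y(m_y-1)$. Since $m_y\le2(m_y-1)$ for
$m_y\ge2$, at most $2\epsilon$ of the sets have size less than $r+1$ or meet
another set. Let $\ell\ge m-2rD$ be the number of remaining sets. The subcode
supported on their union is defined by their $\ell$ local checks and the $g$
further rows. After scaling coordinates and adding $h-g$ zero rows, it has the
form $\cC(\cP)$. The family $\cP$ is good because the original code has
$d_i=D$. Finally, $n\le(r+1)m$.
\end{proof}

\begin{Lemma}\label{lem:converse}
If $D$ is not admissible, then $L_q\le(r+1)(2r+1)D$. If $D$ is admissible and
$\cP$ is a good family of $\ell\ge t$ groups, then $\cC(\cP)$ is $i$-optimal
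with $d_i=D$.
\end{Lemma}
\begin{proof}
If $h<0$, then $L_q=0$ by Lemma~\ref{lem:reduce}. If $h\ge0$ and
$D\equiv1\pmod{r+1}$, then $t-1$ whole groups have $D-1$ coordinates and
support a subcode of dimension at least $(t-1)r-h=i$. So a good family has
fewer than $t\le D$ groups, and Lemma~\ref{lem:reduce} gives the first
assertion.

Let $D$ be admissible. By (\ref{eq:dim}), any $D$ coordinates within $t$ groups
support a subcode of dimension at least $D-t-h=i$. Hence $d_i=D$. If the
differences of the whole family did not span $\F_q^h$, then $D-1$ of these
coordinates would already support such a subcode. So $k=\ell r-h$, and
(\ref{eq:adm}) gives $\lceil(k-i+1)/r\rceil=\ell-t+1$. The right side of
(\ref{eq:gsb}) is therefore $h+i+t=D$.
\end{proof}

From now on $D$ is admissible, and it suffices to estimate the size of good
families. Put
\[
 u_w=D-1-i-w=t+(h-w)-1 .
\]
For $0\le w<h$, a \emph{$w$-obstruction} is a set $S$ of coordinates with
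\[
 \gamma(S)\le u_w,\qquad \delta(S)=w+i,\qquad \dim V(S)\le w .
\]
A set that satisfies the first and third conditions and has $\delta(S)\ge w+i$
contains a $w$-obstruction, obtained by deleting coordinates.

\begin{Lemma}\label{lem:obstruction}
A family is good if and only if it has no $w$-obstruction for any $0\le w<h$.
\end{Lemma}
\begin{proof}
A $w$-obstruction has at most $w+i+u_w=D-1$ coordinates, and by (\ref{eq:dim})
it supports a subcode of dimension at least $i$. Conversely, let $|S|\le D-1$,
let $S$ support such a subcode, and put $w=\dim V(S)$. Then $\delta(S)\ge w+i$,
so $\gamma(S)\le u_w$. If $w=h$, then $h+i\le r\gamma(S)\le r(t-1)$, contrary
to (\ref{eq:adm}). Hence $w<h$, and $S$ contains a $w$-obstruction.
\end{proof}

A group in general position contributes at most $\min(w,r)$ differences to a
$w$-obstruction. This suggests the definitions
\[
 \cW=\{w:\ 1\le w<h,\ \ u_w\min(w,r)\ge w+i\},\qquad
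 f(a)=i+a+1+\lceil i/a\rceil .
\]
Every $w\in\cW$ satisfies $w(u_w-1)\ge i$, and in particular $u_w\ge2$.

\begin{Lemma}\label{lem:W}
\begin{enumerate}
\item $\tau=\min_{1\le a\le r}f(a)$, and the minimum is attained at
$a_0=\min(\lfloor\sqrt i\rfloor,r)$.
\item For $1\le a\le r$, the conditions $a\in\cW$, $a(u_a-1)\ge i$ and $f(a)<D$
are equivalent.
\item If $\cW$ contains some $w>r$, then $f(r)\le D-2$.
\end{enumerate}
In particular, $\cW$ is nonempty if and only if $D>\tau$.
\end{Lemma}
\begin{proof}
1) If $i\ge r^2$, then $a+i/a$ is nonincreasing on $[1,r]$. Let $i\le r^2$. We
always have $a+\lceil i/a\rceil\ge\lceil2\sqrt i\rceil$. Write $i=a_0^2+s$. At
$a=a_0$ both sides equal $2a_0$, $2a_0+1$ or $2a_0+2$, according as $s=0$,
$0<s\le a_0$ or $a_0<s\le2a_0$.

2) The last two conditions both say $u_a-1\ge\lceil i/a\rceil$. It remains to
see that they imply $a<h$. If $a\ge h$, then $ru_a\ge au_a\ge h+i$ gives
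$u_a\ge t$, whereas $u_a=t+h-a-1<t$.

3) From $ru_w\ge w+i>r+i$ we get $\lceil i/r\rceil\le u_w-1$. Hence
$f(r)\le i+r+u_w\le D-2$.
\end{proof}

We shall use the standard fact that the number of $a$-dimensional subspaces of
$\F_q^m$ lies between $q^{a(m-a)}$ and $4q^{a(m-a)}$. A union bound over
subspaces then shows, for $0\le w\le h$ and independent uniform vectors
$v_1,\dots,v_m\in\F_q^h$, that
\begin{equation}\label{eq:rank}
 \Pr[\dim\langle v_1,\dots,v_m\rangle\le w]\le4q^{-(m-w)(h-w)} .
\end{equation}

\section{Upper Bounds on the Length of $i$-Optimal LRCs}\label{sec:upper}
Both bounds below find one subspace that contains differences from many groups.
For $D>\tau$ and $w\in\cW$, put
\[
 \mu_w=(h-w)\left\lceil\frac{w+i}{u_w}\right\rceil,\qquad
 \mu=\min_{w\in\cW}\mu_w .
\]

\begin{Theorem}\label{thm:upper}
Let $D>\tau$ be admissible. Then $L_q\le(r+1)(4q^{\mu}+2r)D$ for every $q$.
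\end{Theorem}
\begin{proof}
Take a good family of $\ell$ groups and $w\in\cW$. Put
$a=\lceil(w+i)/u_w\rceil$, so that $a\le\min(w,r)$. For each group $j$, choose
an $a$-dimensional subspace $U_j$ containing the differences of its first $a+1$
points. A uniformly random $w$-dimensional subspace $W$ contains $U_j$ with
probability at least
\[
 \frac{q^{(w-a)(h-w)}}{4q^{w(h-w)}}=\frac14\,q^{-\mu_w}.
\]
No $W$ contains $U_j$ for $u_w$ indices $j$, since $au_w\ge w+i$ and those
groups would contain a $w$-obstruction. Averaging over $W$ gives
$\ell\le4(u_w-1)q^{\mu_w}\le 4Dq^{\mu_w}$. Now apply Lemma~\ref{lem:reduce}.
\end{proof}

The exponent in the next bound does not grow with $D$. The proof sets some
coordinates aside, as the propagation rule of \cite{LWXY} does for $i=1$.

\begin{Theorem}\label{thm:uniform}
Let $D$ be admissible, and let $1\le a\le r$ satisfy $f(a)<D$. Then
$L_q=O(q^{a(\lceil i/a\rceil+2)})$. In particular, $L_q=O(q^{i+3\sqrt i-1})$ if
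$D>\tau$, and $L_q=O(q^{i+2})$ if $D\ge2i+3$.
\end{Theorem}
\begin{proof}
Put $b=\lceil i/a\rceil$ and $c=b+2$. By Lemma~\ref{lem:W}, $a\in\cW$. If
$h\le a+c$, then $\mu_a\le a(h-a)\le ac$ and Theorem~\ref{thm:upper} applies.

Otherwise let $w=h-c>a$, so that $u_w=t+b+1$. Take a good family of $\ell>t$
groups. Since $w-a\le tr$, the first $t$ groups contain a set $S_0$ with
$\delta(S_0)=w-a$. Fix a subspace $W_0\supseteq V(S_0)$ of dimension $w-a$. For
each $j>t$, choose a $w$-dimensional subspace $W_j\supseteq W_0$ containing the
differences of the first $a+1$ points of group $j$. There are at most $4q^{ac}$
possibilities for $W_j$.

Suppose that $b+1$ groups receive the same subspace. Adding their first $a+1$
coordinates to $S_0$ gives a set $S$ with $\gamma(S)\le u_w$, $\dim V(S)\le w$
and $\delta(S)=w+ab\ge w+i$. This contradicts Lemma~\ref{lem:obstruction}.
Hence $\ell\le t+4bq^{ac}$, and Lemma~\ref{lem:reduce} gives the bound.

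For the special cases take $a=a_0$ and $a=1$, and use
$a\lceil i/a\rceil\le i+a-1$.
\end{proof}

\section{The Largest Length of $i$-Optimal LRCs}\label{sec:length}
We first construct arbitrarily long codes up to the threshold. We then give a
lower bound beyond the threshold and identify cases in which it meets
Theorem~\ref{thm:upper}.

\subsection{$i$-Optimal LRCs of Unbounded Length}
The codes in the next lemma are known. They are tensor product codes (see
\cite{HYS}), and the cases $h=1,2$ are used in \cite[Theorem 4.1]{GXY}. For
$h=r$ they are products of two single parity-check codes, and GHWs of product
codes were studied by Wei and Yang \cite{WeiYang}. What we need is to compare
their weight hierarchy with (\ref{eq:gsb}). In this lemma $h$ is fixed and $i$
varies.

\begin{Lemma}\label{lem:hierarchy}
Let $0\le h\le r$, and let $\cP$ consist of $\ell\ge2r$ copies of one group in
which any $h+1$ points are affinely independent. Then $\cC(\cP)$ has dimension
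$k=\ell r-h$ and weight hierarchy
\[
 d_i=\min\left\{h+i+\left\lceil\frac{h+i}{r}\right\rceil,\ \tau(i,r)\right\},
 \qquad 1\le i\le k .
\]
\end{Lemma}
\begin{proof}
The differences of one group span $\F_q^h$, which gives $k$. Let $S$ support an
$i$-dimensional subcode, and put $w=\dim V(S)$. By (\ref{eq:dim}),
$\delta(S)\ge w+i$. If $w=h$, then $r\gamma(S)\ge h+i$, so $|S|$ is at least
the first term of the minimum. If $w<h$, then $S$ has at most $w+1$ coordinates
in each group. Hence $w\gamma(S)\ge w+i$, so $w\ge1$ and $|S|\ge f(w)\ge\tau$.

Conversely, $\lceil(h+i)/r\rceil\le\ell$ groups contain a set $S$ with
$\delta(S)=h+i$, so $d_i$ is at most the first term. If $i\ge r^2$, that term
is at most $f(r)=\tau$. If $i<r^2$, take the first $a_0+1$ coordinates in each
of $\lceil i/a_0\rceil+1\le\lceil2\sqrt i\rceil\le\ell$ groups, and delete
coordinates until $\delta(S)=a_0+i$. Then $\dim V(S)\le a_0$, so
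$d_i\le|S|\le f(a_0)=\tau$.
\end{proof}

\begin{Theorem}\label{thm:threshold}
Let $D$ be admissible and $q>r$. There are arbitrarily long $q$-ary $i$-optimal
LRCs with locality $r$ and $d_i=D$ if and only if $D\le\tau(i,r)$.
\end{Theorem}
\begin{proof}
If $D>\tau$, apply Theorem~\ref{thm:upper}. Let $D\le\tau$. Then
\[
 h+i+\lceil(h+i)/r\rceil=D\le f(r)=r+i+\lceil(r+i)/r\rceil ,
\]
so $h\le r$. Use Lemma~\ref{lem:hierarchy} with the points
$(z,z^2,\dots,z^h)$ for $r+1$ distinct $z\in\F_q$. It gives good families of
every large size, and their codes are $i$-optimal by Lemma~\ref{lem:converse}.
\end{proof}

\begin{Example}
For $h=r$, the zero vector and the unit vectors form a suitable group over
every field. With $h=r=3$ we get arbitrarily long binary LRCs whose weight
hierarchy begins $4,6,8,9,11,12,14$. The right side of (\ref{eq:gsb}) begins
$6,7,8,10,11,12,14$. These codes are $i$-optimal exactly for $i=3$ and
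$5\le i\le k$. By Theorem~\ref{thm:upper}, no fixed field admits arbitrarily
long $i$-optimal LRCs of locality $3$ with $(i,D)=(1,6)$, $(2,7)$ or $(4,10)$.
\end{Example}

\subsection{Lower Bounds on the Length}
Let $D>\tau$. Call $w\in\cW$ \emph{rigid} if $(w-1)(u_w-1)<i$. For rigid $w$
and groups in general position, every $w$-obstruction contains two parallel
$w$-dimensional flats from different groups. It is then enough to avoid such
pairs, which can allow many more groups. Put
\[
 \lambda_w=
 \begin{cases}
 w(h-w), & w \text{ rigid},\\
 i(h-w)/(u_w-1), & \text{otherwise},
 \end{cases}
 \qquad \lambda=\min_{w\in\cW}\lambda_w .
\]
Since $w(u_w-1)\ge i$, every $w\in\cW$ satisfies
\begin{equation}\label{eq:lam}
 \lambda_w\ge\frac{i(h-w)}{u_w-1}=\frac{ic}{t+c-2},\qquad c=h-w .
\end{equation}

\begin{Theorem}\label{thm:lower}
Let $D>\tau$ be admissible. Then $L_q=\Omega(q^{\lambda})$.
\end{Theorem}
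\begin{proof}
We use the deletion method. Let $\ell=\lfloor\eta q^\lambda\rfloor$ with
$0<\eta<1$, and choose all points of $\ell$ groups independently and uniformly
in $\F_q^h$. The differences of any fixed set of coordinates are then
independent and uniform. A \emph{defect} is one of the following:
\begin{itemize}
\item[(a)] a group in which some $\min(h,r)+1$ points are affinely dependent;
\item[(b)] for rigid $w$, a set $S$ consisting of $w+1$ coordinates from each
of two groups, with $\dim V(S)\le w$;
\item[(c)] for non-rigid $w\in\cW$, a $w$-obstruction.
\end{itemize}
By (\ref{eq:rank}), the expected number of defects of type (a) is $O(\ell/q)$.
For each $w$, it is $O(\ell^2q^{-w(h-w)})$ for type (b) and
$O(\ell^{u_w}q^{-i(h-w)})$ for type (c). So the total is at most
$K\ell(q^{-1}+\eta)$, where $K$ depends only on $i,r,D$. For a small fixed
$\eta$ and large $q$, some outcome has at most $\ell/2$ defects. Delete one
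group from each defect.

Suppose that the remaining family has a $w$-obstruction $S$. As $w<h$ and there
is no defect of type (a), each group contributes at most $\min(w,r)$ to
$\delta(S)=w+i$. Hence $w\in\cW$. There is no defect of type (c), so $w$ is
rigid. There is no defect of type (b), so at most one group contributes $w$.
Thus
\[
 \delta(S)\le w+(u_w-1)(w-1)<w+i ,
\]
a contradiction. The remaining family is good and has at least $\ell/2$ groups,
so Lemma~\ref{lem:converse} applies.
\end{proof}

\begin{Corollary}\label{cor:ratio}
Let $D>\tau$ be admissible. If $D\le2r+2$, then $L_q=\Omega(q^i)$. In all
cases, the exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower} satisfy
$\mu<(1+2h/i)\lambda$.
\end{Corollary}
\begin{proof}
If $D\le2r+2$, then $t\le2$, and (\ref{eq:lam}) gives $\lambda\ge i$.

Suppose that $h>r$. Then $t\ge2$, so (\ref{eq:lam}) and (\ref{eq:adm}) give
$\lambda\ge i/(t-1)>ri/(h+i)$. Also $u_{h-1}=t$, so $h-1\in\cW$ and
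\begin{equation}\label{eq:mur}
 \mu\le\mu_{h-1}=\lceil(h-1+i)/t\rceil\le r .
\end{equation}
Hence $\mu<(1+h/i)\lambda$.

Suppose that $h\le r$. Choose $w$ with $\lambda_w=\lambda$, and put $c=h-w$ and
$a=\lceil(w+i)/u_w\rceil$. Since $au_w<w+i+u_w<D$, inequality (\ref{eq:lam})
gives
\[
 \mu/\lambda\le a(u_w-1)/i<D/i=1+(h+t)/i .
\]
From $w(t+c-2)\ge i>(t-1)r-h$ we obtain $(t-1)(r-w)<c(w+1)\le(r-w)(w+1)$.
Therefore $t\le w+1\le h$, which gives the claim.
\end{proof}

\subsection{The Exact Order of the Largest Length}
\begin{Theorem}\label{thm:exact}
Let $D>\tau$ be admissible, and let $e$ be given by (\ref{eq:e}). Then
$L_q=\Theta(q^e)$ in each of the following cases:
\begin{enumerate}
\item $D=\tau+1$;
\item $i=ab$ and $D=(a+1)(b+1)+1$ for integers $1\le a\le b\le r$;
\item $h\le r$ and $i\ge r(r-1)/2$.
\end{enumerate}
\end{Theorem}
\begin{proof}
By Lemma~\ref{lem:W}, $e$ is the minimum of $w(h-w)$ over $w\in\cW$ with
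$w\le r$. Since $\mu_w\le w(h-w)$, we have $\mu\le e$. By
Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to prove
$\lambda\ge e$.

1) Here $f(a)\ge D-1$ for $1\le a\le r$. By Lemma~\ref{lem:W}, every $w\in\cW$
is at most $r$. If $w$ were not rigid, then $w\ge2$ and
$\lceil i/(w-1)\rceil\le u_w-1$. This would give $f(w-1)\le i+w+u_w-1=D-2$. So
every $w\in\cW$ is rigid, and $\lambda=e$.

2) Here $u_w-1=a+b-w$. Every $w\in\cW$ satisfies $w(a+b-w)\ge ab$, so
$a\le w\le b$. Moreover $a,b\in\cW$, because $f(a)=f(b)=D-1$. The lower bound
$ab(h-w)/(a+b-w)$ in (\ref{eq:lam}) is monotone on $[a,b]$. Its values at the
endpoints are $a(h-a)$ and $b(h-b)$, and both are at least $e$.

3) Let $w=\max\cW$, $c=h-w$ and $v=u_w-1=t+c-2$. Then $w+1\le h\le r$ and
$w+1\notin\cW$. Lemma~\ref{lem:W} gives
\begin{equation}\label{eq:sandwich}
 (w+1)(v-1)<i\le wv .
\end{equation}
Since $i\ge w(w+1)/2$, we get $2v\ge w+1$, and so $(w-1)v\le(w+1)(v-1)<i$. Thus
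$w$ is rigid and $\lambda_w=wc\ge e$.

Next, $h+i\ge2+r(r-1)/2>r$, so $t\ge2$ and the right side of (\ref{eq:lam}) is
nondecreasing in $c$. Every other $w'\in\cW$ therefore has
$\lambda_{w'}\ge i(c+1)/(v+1)$. This is at least $wc$ provided that
$c\,(w(v+1)-i)\le i$. By (\ref{eq:sandwich}), $w(v+1)-i\le2w-v\le2w-1$. Hence
\[
 c\,(w(v+1)-i)\le(r-w)(2w-1)\le\left\lfloor\frac{(2r-1)^2}{8}\right\rfloor
 =\frac{r(r-1)}2\le i ,
\]
as required.
\end{proof}

\begin{Example}
Let $r\ge\tau$ and $D=\tau+1$, so that $t=1$. The threshold and the order of
the largest length are as follows.
\[
\begin{array}{c|ccccccccc}
 i & 1&2&3&4&5&6&7&8&9\\ \hline
 \tau & 4&6&8&9&11&12&14&15&16\\
 \text{order of } L_q(i,r,\tau+1)
 & q^2&q^3&q^4&q^6&q^8&q^8&q^{10}&q^{10}&q^{12}
\end{array}
\]
The first column is the result of \cite{GXY}. Case 2) with $a=1$ gives
$L_q(i,r,2i+3)=\Theta(q^{i+1})$ for all $r\ge2i+2$.
\end{Example}

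\section{$i$-Optimal LRCs with More Than $r$ Global Parities}\label{sec:large}
For $h>r$ we have $h-1\in\cW$, and (\ref{eq:mur}) gives $L_q=O(q^r)$. To reach
this order with $h\ge r+2$, we must prevent many whole groups from being
parallel to one hyperplane. We place the groups in the subspaces obtained from
a Reed--Solomon code over $\F_{q^r}$, which excludes the obstructions with
$h-w$ small. Random points in these subspaces and a random projection exclude
the others. Combining algebraic structure with randomness for such a purpose is
in the spirit of Bukh's method \cite{Bukh}, although no result from there is
used.

\begin{Theorem}\label{thm:large}
Let $D$ be admissible, $r<h\le i/44$ and $i\ge8r^2$. Then $L_q=\Theta(q^r)$.
\end{Theorem}
\begin{proof}
Only the lower bound remains. Put $B=t-4r$. Since $t\ge i/r\ge8r$,
\begin{equation}\label{eq:B}
 B\ge t/2,\qquad rB\ge i/2 .
\end{equation}
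All dimensions and spans below are over $\F_q$. Let $E=\F_{q^r}^{B}$, and for
$\alpha\in\F_{q^r}$ let
\[
 E_\alpha=\F_{q^r}\cdot(1,\alpha,\dots,\alpha^{B-1}).
\]
Each $E_\alpha$ has dimension $r$. By the Vandermonde determinant, $E$ is the
direct sum of any $B$ of these subspaces.

For every $\alpha$, choose a group of $r+1$ points in $E_\alpha$, all points
being independent and uniform. For a set $S$ of coordinates, let
$Y(S)\subseteq E$ be the span of its differences. Retain the group $\alpha$ if
its $r$ differences form a basis of $E_\alpha$. Each group is discarded with
probability $O(1/q)$. By Markov's inequality, at least $q^r/2$ groups are
retained with probability $1-o(1)$.

\smallskip
\emph{Step 1. With probability $1-o(1)$, every set $S$ within the retained
groups with $\gamma(S)\le h+t$ and $\delta(S)=i$ has $\dim Y(S)\ge i/4$.}

Suppose first that $h+t\le4B$. Take the $B$ groups that contribute most to
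$\delta(S)$, or all groups met by $S$ if there are fewer. They supply at least
$i/4$ differences, and these are linearly independent.

Now suppose that $h+t>4B$. Then $t<h$ by (\ref{eq:B}), so there are
$O(q^{2rh})$ sets $S$ with $\gamma(S)\le h+t$ and $\delta(S)=i$ among all the
groups. Fix one, without conditioning on which groups are retained, and expose
its $i$ differences one at a time. Each is uniform in its subspace $E_\alpha$
and independent of the earlier ones. Let $Y$ denote the span of the earlier
ones. Call the step \emph{heavy} if $\dim(E_\alpha\cap Y)>r/2$. Call it
\emph{wasted} if it is not heavy and the new difference lies in $Y$. Given any
history, a step is wasted with probability at most $q^{-r/2}$.

Assume that $\dim Y(S)<i/4$, and let $m$ be the number of $\alpha$ with
$\dim(E_\alpha\cap Y(S))>r/2$. The direct sum property gives
$\min(m,B)\,r/2<i/4$. By (\ref{eq:B}) we have $m<B$, and so $mr<i/2$. Each
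group accounts for at most $r$ steps, so fewer than $i/2$ steps are heavy.
Fewer than $i/4$ steps increase the span. Hence more than $i/4$ steps are
wasted, an event of probability at most $2^iq^{-ri/8}$. Since $i/8>2h$, a union
bound over $S$ completes Step 1.

\smallskip
Fix points for which the assertion of Step 1 holds and at least $q^r/2$ groups
are retained. Let $\varphi:E\to\F_q^h$ be a uniformly random $\F_q$-linear map,
and let $\cP$ be the image of the retained groups. Then $V(S)=\varphi(Y(S))$.
Since $\dim E\ge i/2>h$, the map $\varphi$ is onto with probability $1-o(1)$.
For $0\le w<h$, write $c=h-w$.

\smallskip
\emph{Step 2. If $\varphi$ is onto, then $\cP$ has no $w$-obstruction with
$c\le4$.}

Let $S$ be such an obstruction, and suppose that it contains exactly $g$ whole
groups. Then
\[
 (t-1)r+1-c\le h+i-c=\delta(S)\le(r-1)(t+c-1)+g .
\]
Hence $g\ge t-rc\ge B$. So $Y(S)=E$ and $V(S)=\F_q^h$, contrary to
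$\dim V(S)\le w<h$.

\smallskip
\emph{Step 3. With probability $1-o(1)$, $\cP$ has no $w$-obstruction with
$c\ge5$.}

Such an obstruction contains a set $S$ with $\gamma(S)\le u_w\le h+t$,
$\delta(S)=i$ and $\dim\varphi(Y(S))\le w$. There are $O(q^{ru_w})$ sets
satisfying the first two conditions. For each of them, Step 1 and
(\ref{eq:rank}) show that the third has probability at most $4q^{-(i/4-w)c}$.
Using $w,r<h$ and $i\ge44h$, we find
\[
 (i/4-w-r)c\ge5(i/4-2h)\ge h+i>r(t-1).
\]
That is, $(i/4-w)c>r(t+c-1)=ru_w$. A union bound over $w$ and $S$ completes
Step 3.

\smallskip
By Lemma~\ref{lem:obstruction}, for every large $q$ some $\varphi$ makes $\cP$
good. Lemma~\ref{lem:converse} then gives $L_q\ge(r+1)q^r/2$.
\end{proof}

\begin{Remark}
For $i\ge r^2$, the condition $D\le\tau$ is equivalent to $h\le r$. So
Theorems~\ref{thm:threshold} and~\ref{thm:large} settle the whole range
$i\ge8r^2$, $0\le h\le i/44$ for large $q$. The length is unbounded if
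$h\le r$, and its largest value has order $q^r$ otherwise.
\end{Remark}

\begin{Remark}
A hypothesis of the form $i=\Omega(r^2)$ is needed in Theorem~\ref{thm:large}.
For $r\ge3$, $h=r+1$ and $i=r^2-2r$, we have $t=r$ and $\mu_{h-1}=r-1$, so
$L_q=O(q^{r-1})$. These parameters satisfy $r<h\le i/44$ once $r$ is large.
\end{Remark}

\section{Conclusions}\label{sec:conclusion}
For every $i$ and $r$ and every field with more than $r$ elements, we have
determined the values of $d_i$ for which arbitrarily long linear LRCs attain
the generalized Singleton-like bound at the index $i$. For admissible values
beyond this threshold, the largest length lies between two powers of $q$ whose
exponents differ by a factor less than $1+2h/i$. Its exact order was found in
four ranges, which include the value $\tau+1$ whenever that value is
admissible.

We have not determined the order for all parameters. For example, when
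$D=2i+4\le r+1$, our bounds give only $\lambda=i+1$ and $\mu=i+2$. The codes
beyond the threshold are obtained by random choice, and we give no explicit
constructions of them.

\end{document}
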